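# The exact cost of jumps in a bounded counting process intensity under predictable exposure

Claude

*Autonomous unpublished manuscript*

We study Aalen's model with intensity $\alpha Y$, where $0\le\alpha\le b$ and the predictable process $Y$ is restricted only by $\int Y\le n$. Loss is integrated square error weighted by $Y$. For step functions with at most $k$ jumps, $k\ge1$ fixed, the minimax risk over $\alpha$ and $Y$ is asymptotic to $bk\log n$ if $k$ is even and to $b(k-\frac12)\log n$ if $k$ is odd. No estimator attains this value for both an even and an odd $k$, and we determine all attainable combinations of constants. When the $k$ jumps are shared among a fixed number $m\ge4k$ of event types, the minimax risk is asymptotic to $2bk(1-k/m)\log n$. The optimal estimators are computable in polynomial time and satisfy an oracle inequality for every $\alpha$ bounded by $b$.

*Keywords:* change point; counting process; exact minimax risk; multiplicative intensity model; optional stopping

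## 1. Introduction

In the multiplicative intensity model of Aalen (1978), a counting process has intensity $\alpha(t)Y(t)$. The function $\alpha$ is unknown, and the observed exposure $Y$ may depend on the past in any predictable way. Much of the model's usefulness comes from this freedom; see Andersen *et al.* (1993).

Kernel estimators of $\alpha$ were analysed by Ramlau-Hansen (1983). Patil and Wood (2004), following Hall and Patil (1995), obtained a mean integrated square error formula for wavelet estimators and showed that finitely many jumps in $\alpha$ leave it unchanged to first order. They require $Y/n$ to concentrate about a positive deterministic function, and note that this appears essential to their proof. Their result raises two questions. What does a jump cost, and does the dependence permitted by Aalen's model affect that cost?

We answer both, assuming only that $0\le\alpha\le b$ and $\int Y\le n$. For $0\le c\le1$ put

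$$
\rho_c(k)=\lfloor k/2\rfloor+\begin{cases}c^2,&k\text{ even},\\(1-c)^2,&k\text{ odd}.\end{cases}\tag{1.1}
$$

For each $c\le\frac12$ we construct an estimator whose maximal exposure-weighted risk over step functions with $k$ jumps is

$$
2b\{\rho_c(k)+o(1)\}\log n
$$

for every fixed $k$. We also show that every estimator is asymptotically matched or beaten by one of these.

The terms involving $c$ are caused by dependence. Observation may stop just after a chance fluctuation that imitates a jump. The estimator must then decide what fraction $c$ of the apparent jump to believe. With many event types this ambiguity can arise many times, and the cost per jump approaches $2b\log n$.

Risk bounds up to constants for counting processes are given by Reynaud-Bouret (2006) and Baraud and Birgé (2009). Hall *et al.* (1996) consider wavelet estimators when the number of jumps grows. The closest earlier results concern Gaussian regression on a fixed design. There the minimax risk has order $\log\log n$ for one jump and $k\log(en/k)$ for $k\ge2$; see Gao *et al.* (2020), and Shen *et al.* (2022) for splines. In our setting a single jump already costs order $\log n$. By comparison, optional stopping costs a factor $\log\log n$ in regular parametric problems (Kirichenko and Grünwald 2020). Verzelen *et al.* (2023) treat the different problems of detecting and locating jumps.

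Several ingredients are borrowed. Fitting a function subject to a multiscale test follows Davies and Kovac (2001) and Frick *et al.* (2014), and calibration by scale follows Dümbgen and Spokoiny (2001). Our first pass through the data is a sequential detection rule in the tradition of Lorden (1971). The lower bound uses the sparse spike idea of Donoho and Johnstone (1994), and the trade-off in (1.1) resembles the constrained risk inequality of Brown and Low (1996).

Section 2 contains the estimator and the theorems. Section 3 develops the lemmas, and Section 4 completes the proofs.

## 2. Main results

Sections 2.1 and 2.2 construct the estimator, and Section 2.3 lists the assumptions. The theorems are stated in Section 2.4 and illustrated in Section 2.5.

### 2.1. A multiscale criterion

Write $\ell=\log n$ and $\log_nx=\ell^{-1}\log x$. An *interval* is a non-empty set of consecutive integers $I=(I^-,I^+]\subseteq(0,n]$. For real sequences define

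$$
\langle f,g\rangle=\frac1{2\ell}\sum_if_ig_i,\qquad \|f\|^2=\langle f,f\rangle,\qquad e(f,I)=\frac1{2\ell|I|}\Big(\sum_{i\in I}f_i\Big)^2 .
$$

Thus $e(f,I)$ is the squared norm of the projection of $f$ on $1_I$.

A *family* is a list $I_1,\dots,I_q$ of disjoint intervals, ordered from left to right. If it lies to the right of $v$, its cost from $v$ is

$$
D_v=\sum_{j=1}^q\log_n\frac{I_j^+-I_{j-1}^-}{|I_j|},\qquad I_0^-=v .
$$

Each summand lies in $[0,1]$. We call $f$ *$\lambda$-flat on $(v,v']$* if every family in $(v,v']$ satisfies

$$
\sum_{j=1}^qe(f,I_j)\le D_v+q\lambda .\tag{2.1}
$$

In particular, $e(f,I)\le1+\lambda$ for every $I\subseteq(v,v']$, and $e(f,I)\le\lambda$ if $I^-=v$.

### 2.2. The estimator

Let $N$ be a counting process on $[0,1]$ with intensity $\alpha Y$ relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Put $dM=dN-\alpha Y\,dt$. We observe $N$ and $Y$. Fix $c\in[0,\frac12]$ and a small $\epsilon>0$, and set

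$$
\lambda=\epsilon^3,\qquad A=\epsilon^{-6}.
$$

*Stage 1: blocks.* Choose $K\ge2$ so large that $h=\lceil(1+\epsilon)bK\rceil$ satisfies $h\le(1+2\epsilon)bK$ and $P\{\mathrm{Poi}(bK)<h\}\ge1-\epsilon$. Let $\sigma_i$ be the first time at which $\int_0^tY$ reaches $iK$, or $1$ if there is none. Let $T$ be the first $i$ with $\sigma_i=1$. Define

$$
X_i=h^{-1/2}\min\{N(\sigma_i)-N(\sigma_{i-1}),h\},\qquad \psi(a)=h^{-1/2}E\min\{\mathrm{Poi}(aK),h\}.
$$

Both take values in $[0,B]$, where $B=h^{1/2}$.

*Stage 2: segments.* A *level* is a multiple of $1/n$ in $[0,B]$. Put $v_0=0$. Let $v_j$ be the first $i>v_{j-1}$ such that either $i=T$, or no level $\mu$ makes $X-\mu$ $(\lambda/2)$-flat on $(v_{j-1},i]$. This produces segments $(v_{j-1},v_j]$, $1\le j\le p$, with $v_p=T$.

Let $\mu_j$ be the smallest level for which $X-\mu_j$ is $(\lambda/2)$-flat on $(v_{j-1},v_j-1]$. Let $s$ equal $\mu_j$ on segment $j$, and put

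$$
R=X-s,\qquad e(I)=e(R,I),\qquad w_j=\min\Big\{\frac{4\ell}{(\mu_{j+1}-\mu_j)^2},\ v_j-v_{j-1}\Big\}\quad(j<p).
$$

*Stage 3: zones and cells.* Put $v_*=v_{p-2}$ if $p\ge2$ and $T-v_{p-1}\le w_{p-1}$. Otherwise put $v_*=v_{p-1}$. Each segment $(v_{j-1},v_j]\subseteq(0,v_*]$ is a *head zone*, with resolution $w_j$. The interval $(v_*,T]$ is the *tail zone*, with resolution $1$. In a zone with right end $z$ and resolution $w$, write $d(i)=\max(z-i,w)$.

Let $\delta$ be one of $A^{-2},A^{-4},\dots,A^{-2\lceil1/\epsilon\rceil}$. Lay a grid across each zone from left to right, stepping from $i$ to $i+\lceil\delta d(i)\rceil$. An incomplete last step is joined to its predecessor. Among partitions of the zone into unions of consecutive grid intervals, choose one that maximizes $\sum_I\{e(I)-\epsilon^2\}$. Its members are *cells*. On each cell let $g$ equal the mean of $R$.

*Stage 4: shrinkage.* For an integer $t\in[0,T]$, let $\mathcal C(t)$ consist of the head cells $I$ with $|I^+-t|\le2|I|/\delta$. Define

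$$
G=\sum_{\text{head cells}}e(I),\qquad G_*=\max_t\sum_{I\in\mathcal C(t)}e(I),
$$

$$
\omega=\min\{1,\max(0,2G_*-G)\},\qquad \eta=\log_n(T-v_*).
$$

Let $\hat c$ be the largest number in $[0,\frac12]$ such that

$$
\eta\hat c^2\le(1-c)^2-\omega/4\qquad\text{and}\qquad\eta\hat c^2\le c^2+3\omega/4 .\tag{2.2}
$$

Put $\hat\theta^\delta=s+g/2$ on the head zones and $\hat\theta^\delta=s+\hat cg$ on the tail. Let $\hat\theta$ be the average of $\hat\theta^\delta$ over $\delta$. On $(\sigma_{i-1},\sigma_i]$, the estimator $\hat\alpha_{c,\epsilon}$ is obtained by truncating $\hat\theta_i$ to $[0,\psi(b)]$ and applying $\psi^{-1}$.

Checking (2.1) and choosing the cells are longest path problems in acyclic graphs of polynomial size. The number of operations is therefore polynomial in $n$.

### 2.3. The exposure process

We make two assumptions, with $b$ and $n$ known.

(A1) The function $\alpha$ is measurable and $0\le\alpha\le b$.

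(A2) The process $Y$ is non-negative and predictable, and $\int_0^1Y(t)\,dt\le n$ almost surely.

Thus $Y$ may vanish on random sets, and $Y/n$ need not converge. Since nothing is observed where $Y=0$, we use the risk

$$
E\int_0^1(\hat\alpha-\alpha)^2Y\,dt .
$$

When $Y\equiv n$ this is $n$ times the mean integrated square error. Let $\mathcal R_n(\hat\alpha,k)$ be its supremum over all models satisfying (A1) and (A2) in which $\alpha$ is a step function with at most $k$ jumps.

### 2.4. Main results

Throughout, $C$ is an absolute constant and $C_\epsilon$ depends only on $\epsilon$ and $b$. Both may change from line to line.

**Theorem 2.1.** *Let $c\in[0,\frac12]$, let $\epsilon>0$ be sufficiently small, and let $n\ge n_0(\epsilon,b)$. Assume* (A1) *and* (A2). *For every $k\ge0$ and every step function $\alpha_0$ with at most $k$ jumps and values in $[0,b]$,*

$$
E\int(\hat\alpha_{c,\epsilon}-\alpha)^2Y\le2b\{\rho_c(k)+C\epsilon(k+1)\}\log n+C_\epsilon E\int(\alpha-\alpha_0)^2Y .
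$$

**Theorem 2.2.** *Let $r_0,r_1,\dots$ belong to $[0,\infty]$. There exist estimators $\hat\alpha_n$ with*

$$
\limsup_{n\to\infty}\frac{\mathcal R_n(\hat\alpha_n,k)}{2b\log n}\le r_k\quad\text{for every }k\ge0
$$

*if and only if some $c\in[0,\frac12]$ satisfies $r_k\ge\rho_c(k)$ for every $k$. In particular, for fixed $k\ge1$,*

$$
\inf_{\hat\alpha}\mathcal R_n(\hat\alpha,k)\sim\begin{cases}bk\log n,&k\text{ even},\\ b(k-\frac12)\log n,&k\text{ odd}.\end{cases}\tag{2.3}
$$

**Remark 2.1** *Adaptation.* Minimaxity at an even $k$ forces $c=0$, whereas minimaxity at an odd $k$ forces $c=\frac12$. An estimator with $\mathcal R_n(\hat\alpha_n,0)=o(\log n)$ must have $r_k\ge\lceil k/2\rceil$, so the best such estimator pays as much for one jump as for two. The choice $c=\frac14$ gives $\rho_c(k)=k/2+1/16$ for all $k$.

**Remark 2.2** *Least favourable exposures.* The lower bound uses only processes $Y$ that equal $n$ until a stopping time and vanish afterwards. The stopping time is either fixed in advance or determined by past events and independent coin tosses. The estimator sees $N$ and $Y$, but is not told which rule was used.

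Next consider $m$ counting processes with intensities $\alpha_lY_l$ relative to a common filtration. Each pair $(\alpha_l,Y_l)$ satisfies (A1) and (A2), and the $m$ losses are added.

**Theorem 2.3.** *Fix $m\ge1$ and $k\ge1$. The minimax risk over step functions $\alpha_1,\dots,\alpha_m$ with at most $k$ jumps in total, and over all such exposures, is asymptotic to $2bV(k,m)\log n$, where*

$$
V(k,m)=\min_{0\le c\le1/2}\ \max_{j=0,\dots,\min(k,m)}\big\{\lfloor(k-j)/2\rfloor+(1-2c)j+mc^2\big\}.
$$

*If $m\ge4k$, then $V(k,m)=k(1-k/m)$.*

The last theorem concerns one process with many jumps, and allows $\alpha$ to vary between them.

**Theorem 2.4.** *Fix $0<\gamma\le1$ and $L_0\ge0$. Suppose that*

$$
k=k_n\to\infty,\qquad k=o(n),\qquad L_0n=o\{k^{2\gamma+1}\log(n/k)\}.
$$

*Consider all models satisfying* (A1) *and* (A2) *in which $|\alpha(t)-\alpha(t')|\le L_0|t-t'|^\gamma$ within each member of some partition of $[0,1]$ into at most $k+1$ subintervals. The minimax risk over these models is asymptotic to $bk\log(n/k)$.*

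**Remark 2.3** *Few jumps and smooth pieces.* For the class in Theorem 2.4 with arbitrary $k$, Theorem 2.1 gives risk at most

$$
2b\{\rho_c(k)+C\epsilon(k+1)\}\log n+O\{n^{1/(2\gamma+1)}(\log n)^{2\gamma/(2\gamma+1)}\}.
$$

To see this, give $\alpha_0$ a further $\lceil(n/\log n)^{1/(2\gamma+1)}\rceil$ equally spaced jumps. The second term has a logarithmic factor, unlike the expansion of Patil and Wood (2004) under their stronger assumptions. We do not claim that it is optimal.

### 2.5. An example

A trial follows at most $n$ patients, whose common hazard is a step function of calendar time bounded by $b$. A monitoring board may suspend, resume or end follow-up in the light of the accumulated events. The number at risk satisfies (A2) whatever the board does.

If at most one jump is expected, $c=\frac12$ gives worst-case risk about $\frac12b\log n$. An analyst who insists on risk $o(\log n)$ at constant hazards, under every exposure satisfying (A2), must accept a worst case four times as large when there is a jump.

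## 3. Auxiliary results

We analyse Stages 2–4 for a sequence with martingale noise. The counting process is reduced to this setting in Section 4.

### 3.1. Two inequalities

Let $\sigma\le\sigma'$ be stopping times and let $W$ be predictable with values in $[0,1]$. Suppose that $\int_\sigma^{\sigma'}W^2dN\le h$ and $\int_\sigma^{\sigma'}\alpha Y\le h$. Then, for all real $u$,

$$
E\Big[\exp\Big(u\int_\sigma^{\sigma'}W\,dM\Big)\,\Big|\,\mathcal F_\sigma\Big]\le\exp(hu^2/2).\tag{3.1}
$$

Indeed, $\exp\{\int\log(1+f)\,dN-\int f\alpha Y\}$ is a supermartingale for bounded predictable $f>-1$ (Brémaud 1981). For $u\ge0$, take $f=uW$ and use $\log(1+x)\ge x-x^2/2$. For $u<0$, take $f=\exp(uW)-1\le uW+u^2/2$.

Next let $(\xi_i)$ be adapted to $(\mathcal G_i)$, with

$$
E[\exp(u\xi_i)\mid\mathcal G_{i-1}]\le\exp(u^2/2)\quad\text{for all real }u.\tag{3.2}
$$

The maximal inequality for non-negative supermartingales gives

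$$
P\Big[\max_{j\le i}|\xi_1+\dots+\xi_j|>x\Big]\le2\exp\{-x^2/(2i)\}.\tag{3.3}
$$

### 3.2. Some lemmas

**Lemma 3.1.** *Assume* (3.2) *and fix $\lambda'>0$. For a stopping time $v<n$, the quantities*

$$
P[\xi\text{ is not }\lambda'\text{-flat on }(v,n]\mid\mathcal G_v],\qquad E\big[\max_{v<i\le n}e(\xi,(v,i])\mid\mathcal G_v\big]
$$

*are bounded by a sequence that tends to zero and depends only on $\lambda'$.*

**Proof.** Condition on $\mathcal G_v$ and take $v=0$. Applying (3.3) on dyadic ranges shows that the maximum exceeds $x$ with probability at most $C\ell n^{-x/2}$. Its mean is therefore $O(\ell^{-1}\log\ell)$. Also by (3.3), with probability $1-o(1)$ every interval has $e(\xi,I)\le3$.

Call an interval *regular* if, for some power of two $a\ge1$, its endpoints are multiples of $a$ and its length is at most $2\ell a$. Given $I$, let $a$ be the largest power of two not exceeding $\max(1,|I|/\ell)$, and round the endpoints of $I$ inwards. This gives a regular interval $\tilde I$ and removes at most $|I|/\ell$ points at each end. On the event just described, $e(\xi,I)\le e(\xi,\tilde I)+o(1)$ uniformly in $I$. Rounding increases each summand of $D_0$ by at most $o(1)$.

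For a fixed family, (3.2) implies

$$
E\exp\Big\{(\ell-1)\sum_je(\xi,I_j)\Big\}\le\ell^{q/2}.
$$

This follows by integrating $u$ against a centred normal density, one interval at a time. For any $i$, the sum of $|I|/(I^+-i)$ over regular $I$ with $I^-\ge i$ is at most $C\ell^4$. There are $O(\ell)$ choices of $a$ and at most $2\ell$ lengths for each, and the sum over positions is at most $2\ell(1+\ell)$. Consequently,

$$
E\sum_{\text{regular families}}\exp\Big\{(\ell-1)\sum_je(\xi,I_j)-\ell D_0-\ell q\lambda'/2\Big\}\le\sum_{q\ge1}(C\ell^5n^{-\lambda'/2})^q=o(1).
$$

With probability $1-o(1)$, every exponent is thus non-positive. Since $D_0\le q$, the rounding bounds give (2.1) with $\lambda'$ for all families. □

In Lemmas 3.2–3.7 we assume the following setting.

(S) The sequence $X$ is adapted to $(\mathcal G_i)$, and $T\le n$ is a stopping time. For $i\le T$,

$$
X_i=\theta_i+\beta_i+\xi_i,\qquad X_i,\theta_i\in[0,B],
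$$

where $\xi$ satisfies (3.2). There are finitely many stopping times $\tau_1\le\tau_2\le\cdots$, whose distinct values in $(0,T)$ are called *changes*. We have $\theta_{i+1}=\theta_i$ whenever $i\in(0,T)$ is not a change. The number of changes is $\kappa$.

Norms are taken over $(0,T]$. We take $\epsilon$ small, and then $n$ large in terms of $\epsilon$ and $B$.

The residual $R$ is $\lambda$-flat on every segment. It is $(\lambda/2)$-flat without the last point, and restoring that bounded observation alters the two sides of (2.1) by at most $o(1)$ in the unfavourable direction.

Cut $(0,T]$ at all changes and all $v_j$, and call the resulting intervals *pieces*. Both $\theta$ and $s$ are constant on each piece. Let $\bar X$ equal the mean of $X$ on each piece, and put

$$
Z=\|\bar X-\theta\|^2=\sum_{\text{pieces }J}e(X-\theta,J).
$$

A piece is *bad* if $e(X-\theta,J)>\lambda$. Segment $j<p$ is *false* if no change lies strictly between $v_{j-1}$ and $v_j$.

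The *marks* are the changes, the right endpoints of false segments, and both endpoints of each bad piece. Let $\nu$ be the number of marks. Every segment except possibly the last contains a mark, so $p\le\nu+1$ and there are at most $2\nu+1$ pieces.

**Lemma 3.2.** *We have $E(\nu-\kappa)+EZ\le\epsilon^2E(\kappa+1)+C_\epsilon E\|\beta\|^2$.*

**Proof.** Let $F$ be the number of false segments. Suppose that segment $j$ is false and that $\xi$ is $(\lambda/4)$-flat on $(v_{j-1},n]$. The level nearest to $\theta$ fails the test of Stage 2 for some family. By the triangle inequality, the norm of $\beta$ on this segment is at least

$$
(D+q\lambda/2)^{1/2}-(D+q\lambda/4)^{1/2}-n^{-1/2}\ge\lambda/13,
$$

where $D\le q$ is the cost of that family. Since the $v_j$ are stopping times, Lemma 3.1 gives

$$
EF\le169\lambda^{-2}E\|\beta\|^2+o(1)Ep .
$$

Every piece starts at a stopping time, so the same lemma gives

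$$
EZ\le2E\|\beta\|^2+o(1)E(\kappa+p).
$$

Now use $p\le\kappa+F+1$ and $\nu-\kappa\le F+2Z/\lambda$. □

Lemmas 3.3–3.6 are deterministic, and $\delta$ is fixed in them. A piece $J$ is

- *heavy* if $e(J)>25\lambda$;
- *short* if $|J|\le\delta d(J^-)/A$;
- *long* if $|J|\ge A\delta d(J^-)$.

**Lemma 3.3.**

(i) *If $v_j$ ends a head zone, some mark lies within $w_j$ of $v_j$.*

(ii) *If $J$ is a heavy piece, then $J^-$ is a mark. If $J$ is also short, a second mark lies in $[J^+,J^++|J|]$.*

**Proof.** Suppose that $j<p$ and that $v_j$ is not a mark. Let $J$ and $J'$ be the pieces to its left and right. Neither is bad, and $\theta$ has one value $\theta_*$ on both. The point $J^-$ is a mark. So is $J'^+$, unless $j=p-1$ and $J'^+=T$. As $J'$ starts a segment, $e(J')\le\lambda$. Therefore

$$
\Big|\,|\theta_*-\mu_j|\sqrt{|J|/(2\ell)}-\sqrt{e(J)}\,\Big|\le\sqrt\lambda,\qquad|\theta_*-\mu_{j+1}|\sqrt{|J'|/(2\ell)}\le2\sqrt\lambda .\tag{3.4}
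$$

(i) The claim is immediate if $v_j$ is a mark or $w_j=v_j-v_{j-1}$. Otherwise (3.4) and $e(J)\le1+\lambda$ give

$$
\min(|J|,|J'|)\le4\ell/(\mu_{j+1}-\mu_j)^2=w_j .
$$

For a head zone with $j=p-1$ we have $T-v_j>w_j$. Hence $J^-$ or $J'^+$ is a mark within $w_j$ of $v_j$.

(ii) A piece that starts a segment is not heavy, so $J^-$ is a change. Let $J$ be short. Then it does not end at $T$. If $J^+$ is not a mark, it equals some $v_j$ with $j<p$.

Shortness gives $|J|\le\lambda w_j$ in a head zone, and $|J|\le\lambda(T-v_j)\le\lambda w_j$ in the tail. In either case

$$
|\mu_{j+1}-\mu_j|\sqrt{|J|/(2\ell)}\le2\sqrt\lambda .
$$

The first part of (3.4) now gives $|\theta_*-\mu_{j+1}|\sqrt{|J|/(2\ell)}>2\sqrt\lambda$, and the second gives $|J'|\le|J|$. If $j=p-1$, then $|J|<T-v_j$, so $J'$ does not end at $T$. Thus $J'^+$ is the required mark. □

Put $H=2A/\delta$. In a family with starting point $v$, call $I_j$ *active at radius $r$* if

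$$
H|I_j|\le r\qquad\text{and}\qquad I_j^+-I_{j-1}^->10r .
$$

The right endpoints of active intervals are more than $9r$ apart, and all exceed $v+10r$.

**Lemma 3.4.**

(i) *Let $v\in\{0,v_*\}$. If each member of a family in $(v,T]$ lies within one segment, then*

$$
\sum_je(I_j)\le\int_0^1\#\{j:I_j\text{ is active at radius }n^y\}\,dy+2q\lambda .
$$

(ii) *Take any $q$ cells and any $q'$ short pieces. There are at most $q+2q'+1$ disjoint subintervals of these cells, called fragments, such that*

$$
\sum_{\text{cells}}e(I)\le\sum_{\text{fragments}}e(I')+C\epsilon^3(q+q'+1).
$$

*Each fragment lies within one segment, avoids the chosen pieces, and has more than $2/A$ times the length of its cell.*

(iii) *Each zone has at most $C\epsilon^{-2}$ cells, and the squared norm of $g$ on it is at most $1+C\epsilon$.*

**Proof.** (i) Add (2.1) over the segments. Replacing the start of a segment by an earlier point can only increase the cost, so $\sum_je(I_j)\le D_v+q\lambda$. The $j$th summand of $D_v$ exceeds the measure of the set of $y$ at which $I_j$ is active by at most $\log_n(10H)\le\lambda$.

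(ii) Every cell has $|I|\ge\delta d(I^-)$. If it meets a short piece $J$, then $d(I^-)\ge d(J^-)/2$, and hence

$$
|J|\le2|I|/A .\tag{3.5}
$$

Cut the cells at the endpoints of the chosen pieces and at $v_{p-1}$. Keep the parts $I'$ of $I$ with $|I'|>2|I|/A$. By (3.5), these avoid the chosen pieces. Summing over all parts of $I$, we have

$$
e(I)=\sum_{I'}\{2\langle R,g1_{I'}\rangle-\|g1_{I'}\|^2\}.
$$

Each summand is at most $e(I')$. For a discarded part it is also at most $2\{2e(I')e(I)/A\}^{1/2}$. This is at most $C\epsilon^3$, because a zone meets at most two segments and so $e\le2(1+\lambda)$ on its subintervals.

(iii) Apply (ii) to the $q$ cells of a zone, with $q'=0$. A fragment $I'$ ends within $H|I'|$ of the right end of the zone, so at most one is active at each radius. By (i), the squared norm of $g$ on the zone is at most $1+C\epsilon^3(q+1)$. Comparison with the one-cell partition shows that it is at least $\epsilon^2(q-1)$. Both claims follow. □

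Write $x\preceq x'$ for $x\le x'+C\epsilon(\nu+1)$. There are at most $C\epsilon^{-2}(\nu+1)$ pieces and cells altogether. The remainders in Lemma 3.4(i) and (ii) are therefore absorbed by $\preceq$.

Let $U$ be the sum of $e(J)$ over heavy short pieces, and $S$ its sum over heavy long pieces in the tail. Let $G_0$ be the squared norm of $g$ on the tail. Let $q_\delta$ count the pieces that are neither short nor long.

**Lemma 3.5.** *We have*

$$
\|\hat\theta^\delta-\bar X\|^2\preceq U+G/4+(1-2\hat c)S+\hat c^2G_0+Cq_\delta .
$$

**Proof.** Put $\bar R=\bar X-s$. Let $c_J=\frac12$ for head pieces and $c_J=\hat c$ for tail pieces. The left side equals

$$
G/4+\hat c^2G_0+\sum_J\{e(J)-2c_J\langle\bar R1_J,g\rangle\}.
$$

By Lemma 3.4(iii), each summand is $O(1)$, and it is $O(\epsilon)$ if $J$ is not heavy. If $J$ is short, (3.5) gives $\|g1_J\|^2\le C/A$, so the summand is $e(J)+O(\epsilon)$.

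Suppose that $J$ is long, and let $\tilde J$ be the union of the grid intervals contained in it. Refining the cells at the two endpoints of $\tilde J$ increases $\sum_Ie(I)$ by at least $e(R-g,\tilde J)$. Maximality in Stage 3 gives $e(R-g,\tilde J)\le2\epsilon^2$.

A grid interval $I$ has length $1$ or at most $4\delta d(I^-)$. Thus $J\setminus\tilde J$ consists of at most two intervals, each of length at most $8\delta d(J^-)\le8|J|/A$. On each of them $e(R-g,\cdot)\le C$. It follows that $e(R-g,J)\le C\epsilon^2$, and so

$$
\langle\bar R1_J,g\rangle=e(J)-\langle\bar R1_J,R-g\rangle=e(J)+O(\epsilon).
$$

The summand is then $(1-2c_J)e(J)+O(\epsilon)$. □

The next lemma produces the constant (1.1).

**Lemma 3.6.** *We have $U+G/4+(1-2\hat c)S+\hat c^2G_0\preceq\rho_c(\nu)$.*

**Proof.** *Step 1: counting at one radius.* Attach each heavy piece to the mark at its left endpoint. By Lemma 3.3(i), each head cell belongs to $\mathcal C(\tau)$ for some mark $\tau$; attach its fragments to that mark. Fragments are chosen to avoid all heavy short pieces. An attached interval that is active at radius $r$ ends within $r$ of its mark.

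Take a set of $\nu'$ consecutive marks that includes every mark within $r$ of the right endpoint of an active interval. Split it into *clusters* at the gaps exceeding $r$. Let $P$ be the sum of $\lfloor a/2\rfloor$ over the cluster sizes $a$, and let $O$ be the number of odd clusters. Then $2P+O=\nu'$.

The marks attached to distinct active intervals are more than $7r$ apart. A cluster of size $a\ge2$ therefore carries at most $\lfloor a/2\rfloor$ active intervals. A singleton carries at most one, and by Lemma 3.3(ii) that interval is not a short piece. For a family of heavy short pieces, the number of active intervals is consequently at most:

(a) $P$, if nothing is added to the family;

(b) $P+O$, if fragments of head cells are added;

(c) $P+O-1$, if fragments of the head cells outside $\mathcal C(t)$ are added, where $t$ is a mark in an odd cluster;

(d) $P+\min(O,1)\le\lceil\nu'/2\rceil$, if we add either the fragments of one collection $\mathcal C(t)$ or the heavy long tail pieces.

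For (d), note that the added active intervals all end within $r$ of $t$, or all within $r$ of $T$. At most one of them can therefore be active. Applying this observation without the short pieces, and also to the tail fragments with $v=v_*$, Lemma 3.4 gives

$$
G_*\preceq1,\qquad S\preceq1,\qquad G_0\preceq\eta .\tag{3.6}
$$

*Step 2: many marks.* Use all the marks, and add the bounds obtained from (a) and (b) by Lemma 3.4. This gives $2U+G\preceq\nu$. By (3.6), the expression in the lemma is $\preceq\nu/2+2$. This suffices if $\nu>1/\epsilon$, so assume from now on that $\nu\le1/\epsilon$.

*Step 3: separating the end.* The tail has length $n^\eta$. Choose a point $u$ in its middle third at distance at least $\epsilon n^\eta/12$ from every mark. Let $\nu_1$ marks lie to its left and $\nu_2$ to its right. Write $U=U_1+U_2$, according as $J^+\le u$ or $J^+>u$.

When $r<\epsilon n^\eta/12$, a point and a mark within $r$ of each other lie on the same side of $u$. The radii between $\epsilon n^\eta/12$ and $n^\eta$ correspond to a set of $y$ of measure $o(1)$, and may be ignored.

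For $U_2$ and $S$ take $v=v_*$. Nothing is active when $y>\eta$, and at smaller radii we use only the right marks. By (a) and (d),

$$
U_2\preceq\eta\lfloor\nu_2/2\rfloor,\qquad U_2+S\preceq\eta\lceil\nu_2/2\rceil .
$$

Weight these bounds by $2\hat c$ and $1-2\hat c$, and use (3.6), to obtain

$$
U_2+(1-2\hat c)S+\hat c^2G_0\preceq\eta\rho_{\hat c}(\nu_2).\tag{3.7}
$$

For $U_1$ and the head cells take $v=0$. Use the left marks when $y<\eta$ and all the marks when $y>\eta$.

We can choose one point $t$ that lies in an odd cluster whenever the number of marks in use is odd. Indeed, clusters are nested as $r$ varies, and an odd cluster always has an odd subcluster. Thus any set of odd size has a member lying in an odd cluster at every radius.

- If $\nu_1$ is odd, choose such a member of the left marks. For $y>\eta$ the right marks all lie in one cluster. When $\nu$ is odd their number is even, so they do not alter the parity of the cluster of $t$.
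- If $\nu_1$ is even and $\nu$ is odd, choose such a member of the full set.
- If both are even, $t$ is arbitrary.

Define

$$
Q=\eta\lfloor\nu_1/2\rfloor+(1-\eta)\lfloor\nu/2\rfloor,\qquad\zeta=\eta1\{\nu_1\text{ odd}\}+(1-\eta)1\{\nu\text{ odd}\}.
$$

Omit $\mathcal C(t)$ from the head cells. Add (a) to (b) at radii where $\nu'$ is even, and to (c) where it is odd. Separately, apply (d) to a collection attaining $G_*$. These give

$$
2U_1+G-G_*\preceq2Q,\qquad U_1+G_*\preceq Q+\zeta .\tag{3.8}
$$

Recall that $G_*\le G$ and $G_*\preceq1$. The first part of (3.8) gives

$$
U_1+G/4-Q\preceq(2G_*-G)/4\preceq\omega/4 .
$$

If $\omega>0$, the second part bounds the same quantity by $\zeta-G_*+G/4\le\zeta-3\omega/4$. In all cases, therefore,

$$
U_1+G/4\preceq Q+\chi(\zeta),\qquad\chi(\zeta)=\min(\omega/4,\ \zeta-3\omega/4)\le\zeta/4 .\tag{3.9}
$$

*Step 4: the four parities.* Add the right sides of (3.7) and (3.9), and subtract $\lfloor\nu/2\rfloor$. The result, and the bound it must satisfy, are as follows.

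| $\nu_1$ | $\nu_2$ | Excess | Required bound |
|---|---|---|---|
| odd | even | $\omega/4+\eta\hat c^2$ | $(1-c)^2$ |
| even | even | $-3\omega/4+\eta\hat c^2$ | $c^2$ |
| even | odd | $E_1=\chi(1-\eta)+\eta(1-\hat c)^2$ | $(1-c)^2$ |
| odd | odd | $E_2=\chi(\eta)+\eta(1-\hat c)^2-\eta$ | $c^2$ |

The first two rows are (2.2). For the other two, either $\hat c=\frac12$ or one constraint in (2.2) is an equality.

If $\hat c=\frac12$, then $E_1\le\frac14\le(1-c)^2$ and $E_2\le0$.

If $\eta\hat c^2=c^2+3\omega/4$, then $\hat c\ge c$ and $\omega/4\le\eta\hat c^2/3$. Hence

$$
E_1\le(1-\eta)/4+\eta(1-c)^2\le(1-c)^2,\qquad E_2\le\eta(4\hat c^2/3-2\hat c)\le0 .
$$

Finally, if $\eta\hat c^2=(1-c)^2-\omega/4$, then

$$
E_1\le1-\eta-3\omega/4+\eta(1-\hat c)^2=1-3(1-c)^2+\eta(4\hat c^2-2\hat c)\le\tfrac14 .
$$

Also $\hat c^2\ge(1-c)^2-\frac14\ge(\frac12-c)^2$, so $E_2\le\eta\{(\frac12+c)^2-\frac34\}\le c^2$. □

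**Lemma 3.7.** *Under* (S),

$$
E\|\hat\theta-\theta\|^2\le E\{\rho_c(\kappa)+C\epsilon(\kappa+1)\}+C_\epsilon E\|\beta\|^2 .
$$

**Proof.** Each piece contributes to $q_\delta$ for at most one $\delta$. The average of $q_\delta$ is thus at most $\epsilon(2\nu+1)$. Convexity and Lemmas 3.5 and 3.6 give $\|\hat\theta-\bar X\|^2\preceq\rho_c(\nu)$.

The increments of $\rho_c$ are $1-2c$ and $2c$, so $\rho_c(\nu)\le\rho_c(\kappa)+\nu-\kappa$. Moreover,

$$
\|\hat\theta-\theta\|^2\le(1+\epsilon)\|\hat\theta-\bar X\|^2+2Z/\epsilon .
$$

Take expectations and apply Lemma 3.2. □

The final lemma serves the lower bounds. In it, $\epsilon$ is fixed and $\ell$ is any sequence tending to infinity. Put $a_0=(1-\epsilon)b$. A *slot* is a period of time carrying deterministic exposure

$$
L=(1-\epsilon)\ell/\{b\log(b/a_0)-b+a_0\}.
$$

The denominator is at most $(b-a_0)^2/(2a_0)$, so

$$
\mathcal E:=L(b-a_0)^2\ge2b(1-\epsilon)^2\ell .\tag{3.10}
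$$

**Lemma 3.8.** *Consider $q$ consecutive slots, where $\log q\sim\ell$.*

(i) *Let $\alpha=b$ on one uniformly chosen slot and $\alpha=a_0$ on the others. The law of the data is within $o(1)$, in total variation, of its law under $\alpha\equiv a_0$. The Bayes risk on these slots is $\{1-o(1)\}\mathcal E$.*

(ii) *There is a randomized rule for stopping at the end of a slot such that the following two laws of the observed data are within $o(1)$ in total variation. Under the first, $\alpha\equiv a_0$ and the rule is used. Under the second, the last observed slot is drawn in advance, and $\alpha$ jumps from $a_0$ to $b$ at its start.*

**Proof.** Let $P_0$ and $P_1$ be the laws of one slot under $a_0$ and $b$, and let $\Lambda=dP_1/dP_0$. Under $P_1$, $\log\Lambda$ has mean $(1-\epsilon)\ell$ and variance $O(\ell)$. Put $x=\exp\{(1-\epsilon/2)\ell\}$ and $\Lambda'=\Lambda1\{\Lambda\le x\}$. Then

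$$
E_0\Lambda'=P_1(\Lambda\le x)\to1,\qquad E_0\Lambda'^2\le x=o(q).
$$

(i) These relations show that the mixture likelihood ratio $q^{-1}\sum_i\Lambda_i$ tends to $1$ in mean under $\alpha\equiv a_0$.

Let $\pi_i=\Lambda_i/\sum_j\Lambda_j$ be the posterior probabilities, and let $i_*$ be the raised slot. The Bayes risk is

$$
\mathcal E\Big(1-E\sum_i\pi_i^2\Big)=\mathcal E(1-E\pi_{i_*}).
$$

A change of measure gives $E\pi_{i_*}\le P_1(\Lambda>x)+x/q\to0$.

(ii) Put $z=\exp\{(1-\epsilon/4)\ell\}$. Use rejection sampling: stop after a slot with probability $\Lambda'/z$, and at slot $q$ at the latest. The index $i_*$ of the last slot has mean at most $2z=o(q)$, so $P(i_*=q)\to0$.

Given $i_*=i<q$, the observed slots are independent. The last has law $P_1(\cdot\mid\Lambda\le x)$. Each earlier one has $P_0$-density proportional to $1-\Lambda'/z$, and hence chi-squared divergence at most $2x/z^2$ from $P_0$. The mean total Kullback–Leibler divergence of the earlier slots is at most $4x/z\to0$.

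For the second law, draw $i_*$ from the same distribution. Pinsker's inequality completes the proof. □

## 4. Proofs of theorems

**Proof of Theorem 2.1.** *Step 1: verification of* (S). Take $\mathcal G_i=\mathcal F_{\sigma_i}$, and note that $T\le n/K+1\le n$. For $i\le T$ put $a_i=\alpha_0(\sigma_{i-1}+)$ and $\theta_i=\psi(a_i)$. Let $\tau_l$ be the index of the block $(\sigma_{i-1},\sigma_i]$ containing the $l$th jump of $\alpha_0$. These are stopping times, and $\kappa\le k$.

For $0\le x\le K$ and integers $j\ge0$, define

$$
\phi_i(x,j)=E\min[\,j+\mathrm{Poi}\{a_i(K-x)\},h\,],
$$

with $a_i$ held fixed. The difference $\nabla\phi_i(x,j)=\phi_i(x,j+1)-\phi_i(x,j)$ lies in $[0,1]$ and vanishes for $j\ge h$. Also $\partial_x\phi_i=-a_i\nabla\phi_i$.

Within block $i$, let $W(t)$ be $\nabla\phi_i$ evaluated at the exposure and the count accumulated in that block strictly before $t$. Put

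$$
\xi_i=h^{-1/2}\int_{\sigma_{i-1}}^{\sigma_i}W\,dM,\qquad\beta_i=X_i-\theta_i-\xi_i .
$$

At most $h$ events in a block have $W>0$, and the integrated intensity of a block is at most $bK\le h$. Thus (3.1) gives (3.2), and (S) holds.

*Step 2: the size of $\beta$.* For $i<T$, the change of variables formula applied to $\phi_i$ gives

$$
\beta_i=h^{-1/2}\int_{\sigma_{i-1}}^{\sigma_i}W(\alpha-a_i)Y\,dt .
$$

For $i=T$ there is an additional term of modulus at most $h^{1/2}$. Hence $|\beta_i|\le2h^{1/2}$ always. On a block containing no jump of $\alpha_0$ we have $a_i=\alpha_0$. The Cauchy–Schwarz inequality therefore yields

$$
2\ell\|\beta\|^2\le b^{-1}\int(\alpha-\alpha_0)^2Y+4h(k+1).\tag{4.1}
$$

*Step 3: return to $\alpha$.* On $[0,b]$,

$$
\psi'(a)=h^{-1/2}KP\{\mathrm{Poi}(aK)<h\}\ge(1-\epsilon)Kh^{-1/2}.
$$

Each block has exposure at most $K$, so

$$
\int(\hat\alpha_{c,\epsilon}-\alpha_0)^2Y\le(1+C\epsilon)b\sum_{i\le T}(\hat\theta_i-\theta_i)^2+kKb^2.\tag{4.2}
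$$

Apply Lemma 3.7, (4.1), and the inequality

$$
(\hat\alpha-\alpha)^2\le(1+\epsilon)(\hat\alpha-\alpha_0)^2+(1+1/\epsilon)(\alpha-\alpha_0)^2 .
$$

For large $n$, terms of size $C_\epsilon(k+1)$ are at most $\epsilon b(k+1)\ell$. This proves the theorem. □

**Proof of Theorem 2.2.** Sufficiency follows from Theorem 2.1 with $\alpha_0=\alpha$, letting $\epsilon$ tend to zero slowly with $n$.

For necessity, fix $\epsilon$ and an integer $k_0\ge1$, and use exposure at rate $n$. Place $k_0$ disjoint groups of $q=\lfloor n/(2k_0L)\rfloor$ slots in $[0,\frac12]$, and one further group in $(\frac12,1]$. For each $k\le k_0$, define a prior on models as follows.

1. Start from $\alpha\equiv a_0$.
2. In each of the first $\lfloor k/2\rfloor$ groups, independently raise one slot as in Lemma 3.8(i).
3. In the final group, use the first law of Lemma 3.8(ii) if $k$ is even and the second if $k$ is odd. Set $Y=0$ after stopping.

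Every model in the support satisfies (A1) and (A2), and has at most $k$ jumps. The groups are independent. By Lemma 3.8, the law of $(N,Y)$ under each prior is therefore within $o(1)$ of its law under the prior with $k=0$.

Given an estimator, average $(\hat\alpha-a_0)/(b-a_0)$ over the last observed slot, truncate to $[0,1]$, and call the result $\Gamma$. The loss on that slot is at least $\mathcal E\Gamma^2$ for even $k$, and at least $\mathcal E(1-\Gamma)^2$ for odd $k$.

Let $c_n$ be the mean of $\Gamma$ under the prior with $k=0$. Jensen's inequality and Lemma 3.8(i) give

$$
\mathcal R_n(\hat\alpha,k)\ge\mathcal E\{\rho_{c_n}(k)-o(1)\},\qquad k\le k_0,\tag{4.3}
$$

uniformly over estimators.

Pass to a subsequence along which $c_n$ converges, and use (3.10). Then let $\epsilon\to0$ and $k_0\to\infty$. By compactness, some $c\in[0,1]$ satisfies $r_k\ge\rho_c(k)$ for all $k$. The same holds with $r_k$ replaced by the upper limits in the theorem, which are non-decreasing in $k$. If $c>\frac12$, these upper limits are at least $\lfloor k/2\rfloor+\frac14$, so $c=\frac12$ also serves.

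For (2.3), take $c=0$ for even $k$ and $c=\frac12$ for odd $k$ in the upper bound. The lower bound for even $k$ is immediate from (4.3). For odd $k$, apply (4.3) to both $k$ and $k-1$, and use $\max\{c_n^2,(1-c_n)^2\}\ge\frac14$. □

**Proof of Theorem 2.3.** Apply Theorem 2.1 to each component with a common $c$. If $\alpha_l$ has $k_l$ jumps and exactly $j$ of the $k_l$ are odd, then

$$
\sum_l\rho_c(k_l)\le\lfloor(k-j)/2\rfloor+(1-2c)j+mc^2 .
$$

This gives the upper bound.

For the lower bound, use the priors above independently in the $m$ components. The argument for (4.3) produces numbers $c_1,\dots,c_m\in[0,1]$, the same for all allocations with $\sum k_l\le k$. The maximal risk is at least $\mathcal E\{\sum_l\rho_{c_l}(k_l)-o(1)\}$ for each such allocation.

Fix $j\le\min(k,m)$. Give one jump to each member of a uniformly chosen set of $j$ components, and give $\lfloor(k-j)/2\rfloor$ further pairs to the first component. With $\bar c=m^{-1}\sum c_l$, the average of $\sum_l\rho_{c_l}(k_l)$ is at least

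$$
\lfloor(k-j)/2\rfloor+(1-2\bar c)j+m\bar c^2 .
$$

If $\bar c\le\frac12$, the maximum over $j$ is at least $V(k,m)$. If $\bar c>\frac12$, the choice $j=0$ gives at least $\lfloor k/2\rfloor+m/4\ge V(k,m)$. Now use (3.10) and let $\epsilon\to0$.

Suppose that $m\ge4k$. The term $j=k$ is minimized at $c=k/m$, where it equals $k-k^2/m$. At that point $1-2c\ge\frac12$, so $j=k$ is the maximizing term. □

**Proof of Theorem 2.4.** For the lower bound, take $Y\equiv n$ and $\ell=\log(n/k)$. Divide $[0,1]$ into $\lfloor k/2\rfloor$ equal parts. Each holds $q$ slots with $\log q\sim\ell$. Independent priors from Lemma 3.8(i) give risk at least

$$
\{1-o(1)\}(1-\epsilon)^2bk\log(n/k).
$$

For the upper bound, put $k_1=\lceil\epsilon k\rceil$. There is a step function $\alpha_0$ with values in $[0,b]$, at most $k+k_1$ jumps, and $|\alpha-\alpha_0|\le L_0k_1^{-\gamma}$ almost everywhere.

Carry out Stage 1. Divide the block indices into $k_1$ consecutive groups of length $n_1=\lceil n/k_1\rceil$. Apply Stages 2–4 to each group with $n_1$ in place of $n$, ignoring groups beyond $T$. Each group satisfies (S), their numbers of changes sum to at most $k+k_1$, and $\log n_1\sim\log(n/k)\to\infty$.

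Since $\rho_c(\kappa)\le\kappa/2+1$, Lemma 3.7, (4.1) and (4.2) bound the risk by

$$
(1+C\epsilon)bk\log n_1+C_\epsilon(k+L_0^2nk^{-2\gamma}).
$$

The second term is $o\{k\log(n/k)\}$ by hypothesis. Letting $\epsilon\to0$ in both bounds completes the proof. □
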